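# A Path-Following Method with Learned Smoothing Functions for the P₀ Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Without monotonicity, path-following methods for the linear complementarity problem are known to run in time polynomial in the input length and in κ\*, the handicap of the matrix after its best diagonal scaling. We introduce a smaller condition number χ, in which the weight of each coordinate may be an arbitrary continuous function of that coordinate's own slope in the Newton equations. We show that every problem with integer data, a P₀ matrix, and a nonempty bounded solution set can be solved exactly, in deterministic time polynomial in the input length and χ. The weights need not be known. The algorithm builds a separate smoothing function for each coordinate and reshapes it whenever a Newton system is badly conditioned. We prove that χ ≤ (1+4κ\*)^{1/2}, and that χ can stay at most 3 while κ\* is exponential in the input length. Moreover, χ = 1 whenever the matrix satisfies a separable analogue of monotonicity, such as accretivity in a weighted p-norm. There are P matrices for which χ is large, so the result is not a polynomial bound for all of them.

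**Key Words** linear complementarity, smoothing methods, path-following methods, handicap, polynomial complexity

## 1 INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* is

LCP(q, M): Find $(x,y)\in\mathbb R^n\times\mathbb R^n$ with
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0.\tag{1.1}$$

A smoothing method replaces each complementarity condition by a smooth equation in $(x_i,y_i)$ and applies Newton's method [4]. For all the usual smoothing functions, the Newton equations lead to the matrices
$$K(d):=(M+D)^{-1}D,\qquad D=\operatorname{diag}(d),\quad d>0,\tag{1.2}$$
where $-d_i$ is the slope of the $i$th linearized equation. These matrices are defined for every $d>0$ precisely when $M$ is a $P_0$ matrix.

Burke and Xu [1] extended their predictor–corrector method [2] from monotone to $P_0$ matrices, and from the 2-norm to any norm. Their linear rate rests on an assumed bound for the inverse Jacobians, called Hypothesis (B), which later became a complexity estimate for $P$ matrices [3]. The freedom to choose the norm and the smoothing function raises a question. How well conditioned can the Newton equations be made by these choices, and can a good choice be found?

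For symmetric cone programs, a smoothing method of polynomial complexity was recently given in [6]. Beyond monotonicity, the standard parameter is the *handicap* of Kojima, Megiddo, Noma, and Yoshise [9]. This is the least $\kappa\ge0$ such that, for all $x$ and $y=Mx$,
$$\sum_{x_iy_i<0}|x_iy_i|\le(1+4\kappa)\sum_{x_iy_i\ge0}x_iy_i .\tag{1.3}$$
E.-Nagy and Végh [7] replaced $\kappa$ by the *optimized handicap* $\kappa^*(M)$, its infimum over positive row scalings of $M$. They find a scaling by the ellipsoid method, with failed interior-point runs supplying the cuts. Ma, Végh, and Vladu [11] characterized the handicap by the norms of the scaled Newton matrices and reduced the dependence to $\sqrt{1+\kappa^*}$.

The scaling in [7] attaches one number to each coordinate. We attach a function of $d_i$ instead, and call the resulting condition number $\chi(M)$. Our results are these. (1) For integer data, a $P_0$ matrix, and a nonempty bounded solution set, the problem is solved exactly in time polynomial in the input length and $\chi(M)$. Uniqueness, strict complementarity, and a finite handicap are not assumed, and neither $\chi(M)$ nor the weights are supplied. (2) Always $\chi\le\sqrt{1+4\kappa^*}$, and there are $P$ matrices with $\chi\le3$ whose optimized handicap is exponential in the input length. (3) The bound on $\chi$ survives when the products in (1.3) are replaced by unknown increasing functions of $(|x_i|,|y_i|)$. In particular, polynomial solvability extends from monotone matrices to matrices accretive in a weighted $p$-norm or in a separable Orlicz sense.

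The closest earlier work is [7], from which we take the idea of learning from a failed run and restarting. Here the object learned is the shape of the smoothing function, and a monotone update of Bellman–Ford type replaces the ellipsoid method. Measuring conditioning through all Newton matrices follows [11], and the use of concave homogeneous smoothing functions follows [1, 2]. Our iteration bound is quadratic in $\chi$ and of high degree in the input length. It enlarges the class known to be solvable in polynomial time, but does not improve on [11] when $\chi^2$ is comparable to $1+\kappa^*$.

Section 2 defines $\chi$ and compares it with the handicap. Section 3 introduces the smoothing functions and their neighborhoods. The algorithm is stated and shown to be well defined in Section 4, and its complexity is established in Section 5.

Throughout, $e$ is the vector of ones, $e_j$ is the $j$th unit vector, $\|\cdot\|$ is the ∞-norm, and minima of vectors are componentwise. For integer data, $L\ge n^2$ is the binary length of $(M,q)$. We use two standard facts [5].

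- **(F1)** $M$ is a $P_0$ matrix (all principal minors are nonnegative) if and only if $M+D$ is nonsingular for every positive diagonal $D$, and also if and only if each $z\neq0$ has an index $i$ with $z_i\ne0$ and $z_i(Mz)_i\ge0$.
- **(F2)** $M$ is a $P$ matrix (all principal minors are positive) if and only if each $z\ne0$ has an index $i$ with $z_i(Mz)_i>0$. In that case LCP(q, M) has a unique solution for every $q$, and it depends continuously on $q$.

## 2 A CONDITION NUMBER FOR THE NEWTON EQUATIONS

For a positive integer $T$, let $I_T=[2^{-T},2^T]$. Given a $P_0$ matrix $M$, call $\gamma\ge1$ *attainable* if for every $T$ there are continuous functions $w_i:I_T\to(0,\infty)$ such that
$$|K_{ij}(d)|\,w_j(d_j)\le\gamma\,w_i(d_i)\qquad\text{for all }i\ne j\text{ and }d\in I_T^n.\tag{2.1}$$
We define $\chi(M)\in[1,\infty]$ as the infimum of the attainable numbers.

No condition is needed on the diagonal of $K(d)$. As a function of $d_i$ alone,
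$$\det(M+D)=u+v\,d_i\quad\text{with }u\ge0,\ v>0,\tag{2.2}$$
and so $K_{ii}(d)=v\,d_i/(u+v\,d_i)\in(0,1]$.

The following generalization of (1.3) is our main source of bounds on $\chi$.

**Hypothesis (C):** There are $\gamma\ge1$ and continuous functions $\psi_i:\mathbb R^2_+\to\mathbb R_+$ such that, for all $x$ and $y=Mx$,
$$\sum_{x_iy_i<0}\psi_i(|x_i|,|y_i|)\ \le\sum_{x_iy_i\ge0}\psi_i(\gamma|x_i|,\gamma|y_i|).\tag{2.3}$$
Each $\psi_i$ is nondecreasing in both arguments, and for every $s>0$ the function $t\mapsto\psi_i(t,st)$ increases strictly from $0$ to $\infty$.

**Theorem 2.1** *If Hypothesis (C) holds, then $M$ is a $P_0$ matrix and $\chi(M)\le\gamma$.*

**Proof.** If $(M+D)x=0$ with $x\ne0$ and $d>0$, then the left side of (2.3) is positive and the right side is zero. Hence $M$ is a $P_0$ matrix by (F1).

Define the positive continuous function $w_i$ by $\psi_i(w_i(s),s\,w_i(s))=1$. Fix $d>0$ and $j$, and put
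$$t=w_j(d_j)/\gamma,\qquad x=tK(d)e_j,\qquad y=Mx .$$
Then $y+Dx=t\,d_je_j$. For $i\ne j$ this gives $y_i=-d_ix_i$, so either $x_iy_i<0$ or $x_i=y_i=0$. By (2.2), $0\le x_j\le t$ and $0\le y_j\le d_jt$. Therefore (2.3) gives, for each $i\ne j$,
$$\psi_i(|x_i|,d_i|x_i|)\le\psi_j(\gamma t,\gamma d_jt)=1 .$$
Thus $|x_i|\le w_i(d_i)$, which is (2.1). ∎

**Corollary 2.1**

(i) *If $\kappa^*(M)$ is finite, then $\chi(M)\le\sqrt{1+4\kappa^*(M)}$.*

(ii) *If $\sum_ih_i(x_i)(Mx)_i\ge0$ for all $x$, where each $h_i$ is odd, continuous, and strictly increasing, then $\chi(M)=1$.*

(iii) *If $\sum_ig_i((x-Mx)_i)\le\sum_ig_i((x+Mx)_i)$ for all $x$, where each $g_i:\mathbb R\to\mathbb R_+$ is even, convex, and zero exactly at the origin, then $\chi(M)=1$.*

**Proof.** For (i), take $\psi_i(a,b)=\rho_iab$ for a row scaling $\rho$, and pass to the infimum over $\rho$. For (ii), take $\psi_i(a,b)=h_i(a)b$. For (iii), take
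$$\psi_i(a,b)=g_i(a+b)-g_i(|a-b|)=\int_{|a-b|}^{a+b}g_i'(t)\,dt .$$
This has the required properties because $g_i'$ is positive and nondecreasing on $(0,\infty)$. ∎

With $h_i(t)=t$ or $g_i(t)=t^2$, conditions (ii) and (iii) say that $M$ is monotone. With $h_i(t)=\rho_i|t|^{p-1}\operatorname{sign}t$ and $p>1$, condition (ii) says that $M$ is accretive in a weighted $p$-norm.

The next result separates $\chi$ from $\kappa^*$. Quotients of diagonally dominant matrices arise, for instance, from discounted stochastic games with two actions per state [8].

**Proposition 2.1** *Suppose that $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ and $B_{ii}\ge1+\sum_{j\ne i}|B_{ij}|$ for all $i$. Then $M=AB^{-1}$ is a $P_0$ matrix and $\chi(M)\le\|B\|$, whatever $A$ is. In particular, for $0<\eta<1$ and*
$$A=\begin{bmatrix}1&1&0\\1&1+\eta&0\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}2&0&-1\\0&1&0\\-1&0&2\end{bmatrix},$$
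*the matrix $M$ is a $P$ matrix with*
$$\chi(M)\le3\qquad\text{and}\qquad1+4\kappa^*(M)\ge\sqrt{\frac{1-\eta}{192\,\eta}} .$$

**Proof.** For $d>0$ the matrix $A+DB$ is strictly diagonally dominant. So $M+D$ is nonsingular and $K(d)=B(A+DB)^{-1}D$. If $(A+DB)v=Dr$, the row in which $|v_i|$ is largest gives $d_i|v_i|\le d_i|r_i|$. Hence $\|K(d)\|\le\|B\|$, and (2.1) holds with $w_i\equiv1$.

In the example, write $x=Bv$ and $y=Av$ with $v\ne0$. Choose $i$ with $|v_i|$ largest, preferring $i=2$ in a tie. Then $x_iy_i>0$, so $M$ is a $P$ matrix.

The vectors $v=(4,-4,1)$ and $v=(2,-1,4)$ give the products
$$(x_iy_i)_i=(0,\,16\eta,\,-2)\qquad\text{and}\qquad(x_iy_i)_i=(0,\,\eta-1,\,24).$$
If a row scaling $\rho$ gives handicap $\kappa$, then
$$2\rho_3\le16(1+4\kappa)\eta\rho_2\qquad\text{and}\qquad(1-\eta)\rho_2\le24(1+4\kappa)\rho_3 .$$
Multiplying these inequalities gives the claim. ∎

For $\eta=2^{-\ell}$, the integer matrix $3M/\eta$ has length $O(\ell)$ and the same values of $\chi$ and $\kappa^*$. For $\eta=0$, the first test vector shows that $\kappa^*=\infty$, while still $\chi\le3$.

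**Remark.** The number $\chi$ is not small for every $P$ matrix. Let $M$ be the $3\times3$ matrix with unit diagonal, $M_{12}=M_{23}=M_{31}=t\ge1$, and zeros elsewhere, and let $s=t^{3/2}$. Then
$$K_{13}(s,1,s)=\frac{t^2s}{2(1+s)^2+t^3}\ge\frac{\sqrt t}{9}.$$
Multiplying (2.1) over the three cyclic shifts cancels the weights and gives $\chi(M)\ge\sqrt t/9$.

The algorithm relies on the fact that the weights can be taken to have a regular shape and a limited range. Set
$$\bar c:=2^{2Tn^2}.$$

**Lemma 2.1** *Let $M$ be an integer $P_0$ matrix with $\|M\|<2^T$, and let $\gamma$ be attainable. Then (2.1) holds on $I_T$ with weights such that $w_i(s)$ is nonincreasing, $s\,w_i(s)$ is nondecreasing, and $1\le s\,w_i(s)\le\bar c$.*

**Proof.** Start with any weights satisfying (2.1), and define
$$\hat w_i(s)=\min_{t\in I_T}\,w_i(t)\max\{1,t/s\}.$$
Then $0<\hat w_i\le w_i$, and $\hat w_i$ has both monotonicity properties. Let $i\ne j$, and let $d'$ be $d$ with $d_i$ replaced by $t$. The cofactor that gives $(M+D)^{-1}_{ij}$ does not involve $d_i$. So (2.2) yields
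$$|K_{ij}(d)|\,\hat w_j(d_j)\le\max\{1,t/d_i\}\,|K_{ij}(d')|\,w_j(d_j)\le\gamma\,w_i(t)\max\{1,t/d_i\}.$$
Minimizing over $t$ shows that $\hat w$ satisfies (2.1). We rename it $w$, and note that
$$2^{-T}w_i(1)\le w_i(s),\ s\,w_i(s)\le2^Tw_i(1)\qquad(s\in I_T).\tag{2.4}$$

Next, $K(d)$ is the inverse of $I+D^{-1}M$. For $d\in I_T^n$ this matrix has determinant at least $1$, and its rows have 1-norm at most $2^{2T}$. Hence $|K_{ij}(d)|\le2^{2T(n-1)}$. By (2.4), inequality (2.1) is therefore automatic whenever $w_i(1)\ge2^{2Tn}w_j(1)$.

Sort the numbers $w_i(1)$. If two consecutive ones have ratio greater than $2^{2Tn}$, divide all the functions above this gap by the constant that makes the ratio exactly $2^{2Tn}$. This leaves (2.1) unchanged when $i$ and $j$ lie on the same side of the gap. It decreases the left side when only $j$ lies above, and (2.1) is automatic when only $i$ does.

After closing all such gaps, normalize so that $\min_iw_i(1)=2^T$. Then (2.4) gives $1\le s\,w_i(s)\le2^{2T+2Tn(n-1)}\le\bar c$. ∎

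## 3 SMOOTHING FUNCTIONS AND THEIR NEIGHBORHOODS

Fix $T$, and put $N=2T+1$ and $\epsilon=2^{-T}$. For $l=-T,\dots,T$, let
$$s_l(a,b)=2^la+b .$$
Since $s_l$ is monotone in $l$, all these forms are positive on the wedge
$$\mathcal W=\{(a,b):\ b+\epsilon a>0,\ a+\epsilon b>0\}.$$
This open wedge contains $\mathbb R^2_+\setminus\{0\}$, so the iterates may lie slightly outside the orthant.

Call a sequence $c=(c_{-T},\dots,c_T)$ *admissible* if $1\le c_l\le c_{l+1}\le2c_l$ for all $l<T$. To it we associate the function
$$f(a,b)=\Big(\sum_{l=-T}^{T}\frac{c_l}{s_l(a,b)}\Big)^{-1},\qquad(a,b)\in\mathcal W .\tag{3.1}$$
As a parallel sum of linear forms, $f$ is concave and positively homogeneous. Sums of weighted harmonic terms are familiar from the theory of means [10]. The smoothed complementarity condition is $f(a,b)=\mu$, and the coefficient $c_l$ controls the part of this curve whose slope is near $-2^l$.

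Define the *leading index* of $(a,b)\in\mathcal W$ by
$$k=\begin{cases}T&\text{if }b\ge2^Ta,\\ -T&\text{if }b\le2^{-T}a,\\ \lfloor\log_2(b/a)\rfloor&\text{otherwise.}\end{cases}$$
The next lemma shows that $f$ behaves like the single linear form $s_k/c_k$, uniformly over all admissible $c$.

**Lemma 3.1** *Let $c$ be admissible and let $(a,b)\in\mathcal W$ have leading index $k$. Write $f$, $\alpha=\partial f/\partial a$, and $\beta=\partial f/\partial b$ for the values at this point. Then $\alpha,\beta>0$, and the following hold.*

(i) *The ratio $d=\alpha/\beta$ lies in $I_T$, and $1/(9N)\le2^{-k}d\le9N$.*

(ii) *$1/(9N^2)\le2^{-k}c_k\alpha\le3$.*

(iii) *If $\delta:=9N(\alpha|\Delta a|+\beta|\Delta b|)/f\le1/2$, then $(a+\Delta a,b+\Delta b)\in\mathcal W$ and*
$$-2f\delta^2\le f(a+\Delta a,b+\Delta b)-f-\alpha\Delta a-\beta\Delta b\le0 .$$

**Proof.** We first show that
$$s_l\ge\tfrac13\max\{1,2^{l-k}\}\,s_k\qquad\text{for all }l.\tag{3.2}$$
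If $b\ge2^Ta$, then $s_l\ge s_T$ when $a\le0$, and $s_l\ge b\ge s_T/2$ when $a>0$. If $b\le2^{-T}a$, then $2^{-l}s_l=a+2^{-l}b$ is at least $2^Ts_{-T}$ when $b\le0$, and at least $a\ge2^Ts_{-T}/2$ when $b>0$. In the remaining case $a,b>0$, and we have $s_k\le2b$, $s_k\le3\cdot2^ka$, and $s_l\ge\max\{b,2^la\}$. This proves (3.2).

Put $p_l=fc_l/s_l$, so that $p_l>0$ and $\sum_lp_l=1$. Admissibility gives $c_l\le\max\{1,2^{l-k}\}c_k$. With (3.2), this yields $p_l\le3p_k$, and hence
$$\frac1{3N}\le p_k=\frac{fc_k}{s_k}\le1 .\tag{3.3}$$
Differentiation gives $\alpha/f=\sum_lp_l2^l/s_l$ and $\beta/f=\sum_lp_l/s_l$. By (3.2) and (3.3),
$$\frac1{3N}\,\frac{2^k}{s_k}\le\frac\alpha f\le3\,\frac{2^k}{s_k},\qquad\frac1{3N}\,\frac1{s_k}\le\frac\beta f\le\frac3{s_k}.\tag{3.4}$$
The ratio $d$ is a weighted average of the numbers $2^l$, so it lies in $I_T$. The rest of (i), and (ii), follow from (3.3) and (3.4).

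For (iii), let $\delta_l=s_l(\Delta a,\Delta b)/s_l$ and $\bar\delta=\sum_lp_l\delta_l$. By (3.2) and (3.4), $|\delta_l|\le\delta$, so the new point lies in $\mathcal W$. Also $f\bar\delta=\alpha\Delta a+\beta\Delta b$. Jensen's inequality and the bound $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$ give
$$\frac1{1+\bar\delta}\le\sum_l\frac{p_l}{1+\delta_l}\le1-\bar\delta+2\delta^2 .$$
The middle term equals $f/f(a+\Delta a,b+\Delta b)$. Taking reciprocals and using $(1-t)^{-1}\ge1+t$ for $t<1$ proves (iii). ∎

Each coordinate $i$ has its own admissible sequence $(c_{il})_l$, and so its own function $f_i$. For a vector $m$ of targets, define $\Phi(x,y,m)$ by
$$\Phi_i(x,y,m)=f_i(x_i,y_i)-m_i .$$
For $\theta,\mu>0$ and $m\ge\mu e$, our neighborhood is
$$\mathcal N(\theta,m,\mu)=\{(x,y):\ y=Mx+q,\ (x_i,y_i)\in\mathcal W\text{ for all }i,\ \|\Phi(x,y,m)\|\le\theta\mu\}.$$

We now choose $T$ so that the end of the path determines an exact solution. Let the data be integer. For $J\subseteq\{1,\dots,n\}$ with complement $\bar J$, consider the polyhedron
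$$P_J=\{(x,y,\tau):\ y=Mx+q,\ \ x,y\ge-\tau e,\ \ x_J\le\tau e,\ \ y_{\bar J}\le\tau e,\ \ 0\le\tau\le1\}.$$
Cramer's rule and Hadamard's inequality give an explicit $R=2^{O(L)}$ such that every coordinate of every vertex of every $P_J$ is a ratio of integers of absolute value at most $R$. From now on, $T=O(L)$ is fixed with
$$2^T\ge4R^2\qquad\text{and}\qquad2^T>\|M\|.$$

**Lemma 3.2** *Let $M$ be a $P_0$ matrix, let the data be integer, and let the solution set be nonempty and bounded. Suppose that $y=Mx+q$ and $\|\min(x+\epsilon y,\,y+\epsilon x)\|\le\epsilon$. Put $J=\{i:x_i\le y_i\}$. Then LCP(q, M) has a solution $(x^*,y^*)$ with $x^*_J=0$ and $y^*_{\bar J}=0$.*

**Proof.** First let $(x,y)$ be any point with $y=Mx+q$ and $\tau:=\|\min(x,y)\|<1/R$, and define $J$ from it as in the statement. Then $(x,y,\tau)\in P_J$. Since $P_J$ contains no line, its last coordinate is minimized at a vertex, and the minimum must be $0$. This vertex is a solution of the required form. A nonzero recession direction of $P_J$ would give a ray of solutions, so $P_J$ is a polytope. Hence
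$$\|\min(x,y)\|<1/R\quad\Longrightarrow\quad\|(x,y)\|\le R .\tag{3.5}$$

It remains to show that the given point satisfies $\|\min(x,y)\|<1/R$. On the set $y=Mx+q$, put $u=x+\epsilon y$, $v=y+\epsilon x$, and $G(x)=\min(u,v)$. The map $x\mapsto u$ is an affine bijection, and $v=M'u+q'$ for some $q'$, where $M'=(M+\epsilon I)(I+\epsilon M)^{-1}$. For $z\ne0$, the index supplied by (F1) satisfies $(z+\epsilon Mz)_i(Mz+\epsilon z)_i>0$. So $M'$ is a $P$ matrix. The equation $G(x)=g$ is a complementarity problem in $u-g$ with matrix $M'$. By (F2), $G$ has a continuous inverse on $\mathbb R^n$.

Clearly $\|G(x)-\min(x,y)\|\le\epsilon\|(x,y)\|$. Thus any solution $\bar x$ satisfies $\|G(\bar x)\|\le\epsilon R$, by (3.5). The preimage of the segment from $G(\bar x)$ to $G(x)$ is a continuous path from $\bar x$ to the given point, and $\|G\|\le\epsilon R$ along it.

At any point $(\tilde x,\tilde y)$ of this path with norm at most $2R$, we have $\|\min(\tilde x,\tilde y)\|\le3\epsilon R<1/R$. By (3.5), its norm is then at most $R$. By continuity the norm never exceeds $R$ on the path, so the given point satisfies $\|\min(x,y)\|<1/R$. ∎

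## 4 A PATH-FOLLOWING ALGORITHM

At a point $(x,y)$, let $\alpha_i$ and $\beta_i$ be the partial derivatives of $f_i$, and let $d_i=\alpha_i/\beta_i$. Define the matrix $H$ by
$$H_{ij}=\alpha_iK_{ij}(d)/\alpha_j .\tag{4.1}$$

**The Algorithm:**

**Step 0:** (Initialization)

Find a vertex $x^0$ of $\{x\ge0:(M+\epsilon I)x+q\ge e\}$ and set $y^0=Mx^0+q$. Set $\Gamma=1$, and $c_{il}=1$ for all $i$ and $l$.

**Step 1:** (Start of a Run)

Set $(x,y)=(x^0,y^0)$, $m_i^0=f_i(x_i^0,y_i^0)$, $m=m^0$, $\mu=\min_im^0_i$, and $\theta=(216\,nN\Gamma)^{-2}$. The run is in Phase I until $\mu\ge\max_im_i^0$ holds for the first time, and in Phase II from then on.

**Step 2:** (The Tests)

If the run is in Phase II and $2N\bar c\mu\le\epsilon$, go to Step 5. Otherwise compute $H$. If $|H_{ij}|>\Gamma$ for some pair $(i,j)$, go to Step 4 with this $i$.

**Step 3:** (The Newton Step)

In Phase I, set $\mu^+=(1+\theta)\mu$ and $m_i^+=\max\{m_i^0,\mu^+\}$. In Phase II, set $\mu^+=(1-\theta)\mu$ and $m^+=\mu^+e$. Solve
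$$\Delta y=M\Delta x,\qquad\alpha_i\Delta x_i+\beta_i\Delta y_i=m_i^+-f_i(x_i,y_i)\quad(i=1,\dots,n).\tag{4.2}$$
Replace $(x,y,m,\mu)$ by $(x+\Delta x,y+\Delta y,m^+,\mu^+)$ and return to Step 2.

**Step 4:** (The Lifting Step)

Let $k$ be the leading index of $(x_i,y_i)$. For all $l$ simultaneously, set
$$c_{il}:=\max\big\{c_{il},\ 2c_{ik}\min\{1,2^{l-k}\}\big\}.\tag{4.3}$$
If some coefficient now exceeds $\bar c$, double $\Gamma$ and reset every coefficient to $1$. Return to Step 1.

**Step 5:** (Termination)

With $J=\{i:x_i\le y_i\}$, use linear programming to find $(x^*,y^*)\ge0$ with $y^*=Mx^*+q$, $x^*_J=0$, and $y^*_{\bar J}=0$. **STOP.**

**Remarks.**

- The test on $H$ takes the place of Hypothesis (B) of [1]. The bound is checked at each iterate, and a violation identifies a coefficient to be raised.
- Phase I equalizes the targets by raising only the smallest ones. Its errors are measured against the smallest target $\mu$, so $x^0$ need not be centered.
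- The update (4.3) doubles $c_{ik}$ and makes the least further increase that restores admissibility. The result is admissible because the inequalities $c_l\le c_{l+1}\le2c_l$ are preserved under maxima.
- The polyhedron in Step 0 is nonempty, by (F2) applied to LCP$(q-e,M+\epsilon I)$. At the starting point, $s_l(x_i^0,y_i^0)\ge1$ for all $i$ and $l$.

**Theorem 4.1** *Let $M$ be a $P_0$ matrix. Suppose that Step 3 is entered with $m\ge\mu e$ and $(x,y)\in\mathcal N(\theta,m,\mu)$. Then (4.2) has a unique solution, the new point lies in $\mathcal N(\theta,m^+,\mu^+)$, and*
$$-\tfrac14\theta\mu\,e\le\Phi(x+\Delta x,y+\Delta y,m^+)\le0 .\tag{4.4}$$
*Since $\Phi=0$ in Step 1, every run is well defined.*

**Proof.** Let $r$ be the right side of the second equation in (4.2). Since $\|m^+-m\|\le\theta\mu$, we have $\|r\|\le2\theta\mu$. The system reads $(M+D)\Delta x=(r_i/\beta_i)_i$. It has a unique solution by (F1), and $\alpha_i\Delta x_i=(Hr)_i$. The test in Step 2 gives
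$$|\alpha_i\Delta x_i|\le2n\Gamma\theta\mu,\qquad|\beta_i\Delta y_i|=|r_i-\alpha_i\Delta x_i|\le4n\Gamma\theta\mu .$$
Also $f_i\ge(1-\theta)\mu\ge\mu/2$. For coordinate $i$, the quantity $\delta$ of Lemma 3.1(iii) therefore satisfies
$$\delta\le\frac{54\,nN\Gamma\theta\mu}{f_i}\le\frac12,\qquad2f_i\delta^2\le4(54\,nN\Gamma)^2\theta^2\mu=\tfrac14\theta\mu .$$
Lemma 3.1(iii) now gives (4.4) and keeps each pair in $\mathcal W$. Finally, $\theta\mu/4\le\theta\mu^+/2$ and $m^+\ge\mu^+e$. ∎

## 5 CONVERGENCE

The main point is that, once $\Gamma$ is large enough, no coefficient is ever lifted past its value in a fixed good choice of smoothing functions. The algorithm does not know this choice.

**Proposition 5.1** *Let $M$ be an integer $P_0$ matrix and let $\gamma$ be attainable. If $\Gamma\ge2\cdot3^7N^4\gamma$, then $\Gamma$ is never doubled again.*

**Proof.** Take the weights of Lemma 2.1 and put
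$$c^*_{il}=2^lw_i(2^l).$$
By that lemma, each sequence $(c^*_{il})_l$ is admissible and bounded by $\bar c$. We show by induction that $c\le c^*$ as long as this value of $\Gamma$ is in use. This holds at first, when all coefficients equal $1$.

Suppose that $c\le c^*$ and that Step 2 finds $|H_{ij}|>\Gamma$. Then $i\ne j$, since $H_{ii}=K_{ii}\le1$. For each coordinate $h$, let $k_h$ be its leading index and put
$$\sigma_h=c^*_{hk_h}/c_{hk_h}\ge1 .$$
By Lemma 3.1(i), $d_h$ lies in $I_T$ and is within a factor $9N$ of $2^{k_h}$. The monotonicity properties of $w_h$ then show that $w_h(d_h)$ is within a factor $9N$ of $2^{-k_h}c^*_{hk_h}$. Together with Lemma 3.1(ii), this gives
$$\frac{\sigma_h}{81N^3}\le\alpha_hw_h(d_h)\le27N\sigma_h .$$
It follows from (2.1) and (4.1) that
$$\Gamma<|H_{ij}|\le\gamma\,\frac{\alpha_iw_i(d_i)}{\alpha_jw_j(d_j)}\le3^7N^4\gamma\,\frac{\sigma_i}{\sigma_j}\le\frac\Gamma2\,\sigma_i .$$
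Thus $2c_{ik}<c^*_{ik}$ for $k=k_i$. Since $(c^*_{il})_l$ is admissible,
$$2c_{ik}\min\{1,2^{l-k}\}\le c^*_{ik}\min\{1,2^{l-k}\}\le c^*_{il}\qquad\text{for all }l .$$
So (4.3) preserves $c\le c^*$, and no coefficient exceeds $\bar c$. ∎

**Theorem 5.1** *(Polynomial Complexity) Let $M$ be an integer $P_0$ matrix with $\chi(M)<\infty$, let $q$ be an integer vector, and suppose that the solution set of LCP(q, M) is nonempty and bounded. Then the algorithm returns an exact solution after solving two linear programs and performing*
$$O\big(\chi(M)^2\,n^7L^{13}\big)$$
*Newton steps. With suitable rounding, its bit complexity is polynomial in $L$ and $\chi(M)$.*

**Proof.** Suppose that Step 5 is reached. Then $m=\mu e$, and Theorem 4.1 gives $f_i\le2\mu$. By (3.1),
$$0<\min_ls_l(x_i,y_i)\le N\bar c\,f_i\le\epsilon .$$
The minimum is attained at $l=-T$ or $l=T$. Since $s_{-T}=y_i+\epsilon x_i$ and $\epsilon s_T=x_i+\epsilon y_i$, Lemma 3.2 applies. Hence Step 5 returns a solution.

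We next bound the length of a run. The vertex $x^0$ has entries at most $2^{O(nT+L)}=2^{O(nL)}$, and $1\le c_{il}\le\bar c$. Therefore
$$1/(N\bar c)\le m_i^0\le2^{O(nL)} .$$
Throughout a run, $|\log\mu|=O(n^2L)$. So a run has $O(n^2L/\theta)=O(\Gamma^2n^4L^3)$ Newton steps.

Each unsuccessful run doubles one of the $nN$ coefficients. Hence there are at most $nN\log_2\bar c+1=O(n^3L^2)$ runs for each value of $\Gamma$, and $O(\Gamma^2n^7L^5)$ Newton steps. Choose an attainable $\gamma\le2\chi(M)$. By Proposition 5.1, $\Gamma$ never exceeds $4\cdot3^7N^4\gamma=O(L^4\chi(M))$. Thus Step 5 is reached, and summing over the successive values of $\Gamma$ gives the stated bound.

It remains to control the lengths of the numbers. The coefficients $c_{il}$ are powers of $2$ not exceeding $2\bar c$. The proof of Theorem 4.1 uses only $|\mu^+-\mu|\le\theta\mu$. So $\mu^+$ may be rounded toward $\mu$ by up to $\theta\mu/2$, at the cost of a constant factor in the number of steps.

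By (4.4), each Newton step leaves at least half the width of the neighborhood unused. Changing the new $x$ by at most $\zeta$ in each coordinate, and recomputing $y$, changes each $s_l$ by at most $2^{T+1}\zeta$. The relative change in $f_i$ is at most the largest relative change in the $s_l$. We have $s_l\ge f_i\ge\mu^+/2$ and $f_i\le2^{O(nL)}$. Rounding $x$ to $O(n^2L+\log\Gamma)$ binary places therefore keeps the point in the neighborhood.

Finally, each Newton step changes every $s_l$ by a relative amount at most $108\,nN\Gamma\theta$, so we check separately that $x$ stays bounded. Homogeneity gives $\alpha_ix_i+\beta_iy_i=f_i$. Hence the new point satisfies
$$(M+D)(x+\Delta x)=(m_i^+/\beta_i)_i-q .$$
By Lemma 3.1, $1/\beta_i\le2^{O(n^2L)}$. The bound on $K(d)$ in the proof of Lemma 2.1 gives $\|(M+D)^{-1}\|\le2^{O(nL)}$. So $\|x+\Delta x\|\le2^{O(n^2L)}$, and every step is a rational computation on numbers of polynomial length. ∎

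The assumption on the solution set covers the problems treated in [1]. For a $P_0$ matrix satisfying the boundedness Hypothesis (A) of that paper, [1, Theorem 4.3] provides a solution, and [1, Theorem 2.1] places all solutions in a bounded set. This includes every $P_0$ matrix that is also an $R_0$ matrix, and every monotone problem with a feasible interior point.

**Corollary 5.1** *Let the data be integer and the solution set be nonempty and bounded. The algorithm solves LCP(q, M) exactly in time polynomial in $L$ in each of the following cases:*

(i) *Hypothesis (C) holds with $\gamma$ polynomially bounded in $L$;*

(ii) *$M$ satisfies condition (ii) or (iii) of Corollary 2.1;*

(iii) *$M=AB^{-1}$ as in Proposition 2.1, with $\|B\|$ polynomially bounded in $L$.*

*The functions $\psi_i,h_i,g_i$ and the factors $A,B$ need not be known.*

**Proof.** Combine Theorem 5.1 with Theorem 2.1, Corollary 2.1, and Proposition 2.1. ∎
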